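\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[theorem]
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ex}{\mathsf{ex}}

\begin{document}
\title{Dichotomies for Collaborative PAC Learning under Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative PAC learning, $k$ players can learn one classifier that is accurate for all of them from about $\ln k$ times the samples of a single task. The known algorithms end with a majority vote, which may break constraints that every voter satisfies. We ask which constraints can be kept. We show that every class closed under a weak near-unanimity operation can be learned \emph{properly} with logarithmic overhead. This covers the solution sets of every constraint language on the tractable side of the CSP dichotomy. For every other language that includes all unary constraints, the overhead is $\Omega(k)$. For binary labels, Schaefer's boundary between polynomial and NP-complete satisfiability is therefore also an unconditional boundary in sample complexity. When the target lies in a low-dimensional subclass of the feasible classifiers, the boundary moves: the overhead is $\min\{r,k\}$ up to logarithmic factors, where $r$ is the least arity of a near-unanimity polymorphism. If the output must be a ranking, collaboration can be useless even for beating error $1/2$.
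\end{abstract}

\section{Introduction}

Learning one classifier for several distributions is by now well understood when the classifier may have any form~\cite{BHPQ17,CZZ18,NZ18,HJZ22,Pen24,ZZCDL24}. In the collaborative model of Blum et al.~\cite{BHPQ17}, $k$ players hold distributions labeled by a common target from a class $\cF$ of dimension $d$. The learner chooses whom to sample, and must reach error $\eps$ on every player with probability $1-\delta$. Nguyen and Zakynthinou~\cite{NZ18}, and independently Chen et al.~\cite{CZZ18}, showed that logarithmic overhead over a single task suffices. Algorithm R2 of~\cite{NZ18} uses $O(M(\eps,\delta))$ samples, where
\[
M(\eps,\delta)=\frac1\eps\ln\Big(\frac k\delta\Big)\Big(d\ln\Big(\frac1\eps\Big)+k+\ln\Big(\frac1\delta\Big)\Big).
\]

That algorithm returns the majority of the classifiers found in its rounds, and its authors note that the result need not lie in $\cF$. This matters when predictions must be coherent. Suppose that an applicant who is judged solvent and insured must be approved. Three classifiers can each obey this rule while their majority does not. Likewise, the majority of three rankings can contain a cycle. The learner can always respect such constraints by drawing a full training set from every player and fitting them all, but this gives up the benefit of collaboration. Which constraints can be respected at logarithmic overhead?

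Awasthi et al.~\cite{AHZ23} asked whether improper outputs are needed in the worst case over classes. Zhang et al.~\cite{ZZCDL24} proved that proper learning can require $\Omega(dk/\eps^2)$ samples in the agnostic setting. Further obstacles in noisy settings appear in~\cite{LMZ24,HSJ26}. On the positive side, a nearly unanimous vote can be projected back into a class of bounded Helly number~\cite{KLMY19,BHMZ20}. That technique does not cover Horn clauses or linear equations, whose Helly numbers are unbounded. Constraint languages have also been classified by their efficient learnability from a single source~\cite{Dal99,IMMVW10}. To our knowledge, their effect on the cost of collaboration has not been studied.

In this work we answer the question in terms of the \emph{polymorphisms} of the constraints, that is, the voting rules that preserve them. Our main result, in Section~\ref{upper}, is a proper learner with sample complexity $O(M(\eps,\delta))$ for every class closed under a weak near-unanimity operation. Such an operation treats a lone dissenter in the same way in every position, but it need not overrule the dissenter, so it can amplify errors. We show that closure under the operation itself forces the examples on which this happens to be rare.

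In Section~\ref{lower} we prove the converse for languages that include all unary constraints: without such a polymorphism, proper learning needs $\Omega(dk/\eps)$ samples. The dividing line is the one that separates polynomial from NP-complete constraint satisfaction~\cite{Sch78,Bul17,Zhu20}, although our learners have unlimited computation.

We also treat the case where $\cF$ is only a subclass of the feasible classifiers and any feasible output is accepted. For every language over a fixed finite label set, and for $d\ge k$, the sample complexity is then $\min\{r,k\}\,d/\eps$ up to logarithmic factors. Here $r$ is the least arity of a near-unanimity polymorphism, and $r=\infty$ if there is none. The same lower bound method gives $\Omega(dk/\eps)$ for rankings and for clusterings.

\section{Model}

The instance space $\cX$ and the label set $\cY$ are finite, with $|\cY|\ge2$. No bound depends on $|\cX|$. An \emph{example} is a pair $(x,y)\in\cX\times\cY$, and $\err_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$. The \emph{dimension} of $\cF\subseteq\cY^\cX$ is the VC dimension of the sets $\{(x,y):f(x)\neq y\}$, $f\in\cF$. It is at most $\log_2|\cF|$, and for binary labels it is the usual VC dimension.

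The learner knows classes $\cF\subseteq\cH\subseteq\cY^\cX$, where $\cF$ has dimension at most $d\ge1$. There are $k\ge2$ unknown distributions $D_1,\dots,D_k$ and an unknown $f^*\in\cF$ with zero error on all of them. The learner draws at most $m$ examples, choosing the players adaptively, and returns some $h\in\cH$. It \emph{$(\eps,\delta)$-learns $\cF$ by $\cH$} if, on every such instance, $\max_i\err_{D_i}(h)\le\eps$ with probability at least $1-\delta$. It is \emph{proper} if $\cH=\cF$. Throughout, $\eps,\delta\in(0,1/2)$. Fitting a separate training set from each player is proper and uses
\begin{equation}\label{naive}
O\Big(\frac k\eps\Big(d\ln\frac1\eps+\ln\frac k\delta\Big)\Big)
\end{equation}
samples~\cite{BEHW89}.

A \emph{constraint language} $\Gamma$ is a set of relations on $\cY$. It is \emph{conservative} if it contains every subset of $\cY$ as a unary relation. For binary labels this only says that the label of a point can be fixed. A \emph{$\Gamma$-class} is the set of classifiers $h$ that satisfy a finite list of constraints $(h(x_1),\dots,h(x_s))\in R$, where $R$ is in $\Gamma$ or is equality. Existentially quantified auxiliary points are allowed.

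An operation $g:\cY^p\to\cY$ is a \emph{polymorphism} of $\Gamma$ if every relation of $\Gamma$ is closed under applying $g$ coordinatewise. Operations act on classifiers pointwise. A nonempty class is a $\Gamma$-class if and only if it is closed under all polymorphisms of $\Gamma$~\cite{Gei68,BKKR69}.

An operation $g$ of arity $p\ge2$ is a \emph{weak near-unanimity} (WNU) operation if, for all $a,b\in\cY$,
\[
g(a,\dots,a)=a\qquad\text{and}\qquad g(b,a,\dots,a)=g(a,b,\dots,a)=\dots=g(a,\dots,a,b).
\]
We write $a\circ b$ for the common value on the right. If always $a\circ b=a$, then $g$ is a \emph{near-unanimity} (NU) operation. Majority is NU. The operations $x\wedge y$, $x\vee y$, $x\oplus y\oplus z$ and the winner of rock--paper--scissors are WNU but not NU.

For a finite $\Gamma$ containing all singletons, satisfiability is polynomial if $\Gamma$ has a WNU polymorphism and NP-complete otherwise~\cite{Bul17,Zhu20}. For binary labels, the languages with a WNU polymorphism are Schaefer's four families: 2-CNF, Horn, dual Horn and affine~\cite{Sch78}.

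\section{Sample complexity upper bounds}\label{upper}

We first treat a class $\cF$ that is closed under a WNU operation $g$. As in~\cite{MM08}, we may assume that
\begin{equation}\label{special}
a\circ(a\circ b)=a\circ b\qquad\text{for all }a,b\in\cY.
\end{equation}
Indeed, the complete tree of $g$-gates of depth $j$ is a WNU operation that preserves $\cF$, and it applies the map $b\mapsto a\circ b$ to a lone dissenter $j$ times. For $j=|\cY|!$ this iterate is idempotent. From now on $g$ satisfies~\eqref{special} and has arity $p$.

A \emph{version space} is the set of members of $\cF$ consistent with a sample. Since $g(a,\dots,a)=a$, version spaces are closed under $g$. Call an example \emph{exposed} in a version space $V$ if one dissenter from $V$ can overturn an otherwise correct vote on it:
\[
\mathrm{Exp}(V)=\{(x,y): y\circ f(x)\ne y\text{ for some }f\in V\}.
\]
This set shrinks when $V$ does. For majority it is empty. On correctly labeled examples, it is the error region of the closure algorithm~\cite{HSW90} when $g$ is $\wedge$, and the disagreement region when $g$ is $\oplus$. We also fix a member $f_V$ of each nonempty version space and write $\mathrm{Err}(V)=\{(x,y):f_V(x)\neq y\}$.

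Algorithm W has three steps. It first finds a version space in which every player has few exposed examples. Inside that version space it finds classifiers whose average error is small for every player. Finally it combines them by a random tree of $g$-gates, in the manner of Valiant's amplification~\cite{Val84}.

The first two steps call the same procedure, \textsc{Reweight}, with $\mathrm{Exp}$ and $\mathrm{Err}$ as its rule $E$. It uses the doubling update of~\cite{NZ18} and reuses training examples as in~\cite{ZZCDL24} (see also~\cite{ZZ25}). Below, $C$ is a large absolute constant.

\begin{algorithm}[H]
\renewcommand{\thealgorithm}{}
\caption{W}
\begin{algorithmic}
\STATE $V\gets$ the last version space returned by $\textsc{Reweight}(\cF,\mathrm{Exp},3p,\eps/18,\delta/3)$;
\STATE $(V_1,\dots,V_t)\gets\textsc{Reweight}(V,\mathrm{Err},1,\eps/(18p^2),\delta/3)$;
\STATE $\nu\gets$ the uniform distribution on the list $f_{V_1},\dots,f_{V_t}$; \ $L\gets\lceil\log_2\log_2(9k/(\eps\delta))\rceil$;
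\STATE {\bfseries return} the output $h$ of a complete depth-$L$ tree of $g$-gates with independent leaves drawn from $\nu$;
\STATE
\STATE {\bfseries Procedure} $\textsc{Reweight}(\mathcal G,E,\kappa,\eta,\delta)$
\STATE {\bfseries Initialize:} $w_i^{(0)}:=1$ for all $i$; \ $t:=\lceil\frac1\eta\ln\frac{3k}\delta\rceil$; \ $n:=\lceil\frac{C\kappa}{\eta k}(d\ln\frac\kappa\eta+k+\ln\frac1\delta)\rceil$; \ $S:=\emptyset$;
\FOR{$s=1$ {\bfseries to} $t$}
\STATE $q_i\gets\lceil kw_i^{(s-1)}/\Phi^{(s-1)}\rceil$ for all $i$, where $\Phi^{(s-1)}=\sum_iw_i^{(s-1)}$;
\STATE Add examples to $S$ until it holds at least $nq_i$ from each player $i$;
\STATE $V_s\gets\{f\in\mathcal G: f\text{ is consistent with }S\}$;
\STATE Draw one fresh test example from each player $i$;
\STATE {\bfseries Update:} $w_i^{(s)}\gets2w_i^{(s-1)}$ if that example is in $E(V_s)$, and $w_i^{(s)}\gets w_i^{(s-1)}$ otherwise;
\ENDFOR
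\STATE {\bfseries return} $(V_1,\dots,V_t)$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thW}
Let $g$ be a WNU operation on $\cY$. For any class $\cF$ of dimension at most $d$ that is closed under $g$, Algorithm W properly $(\eps,\delta)$-learns $\cF$ using $m$ samples, where
\[
m=O\Big(\frac1\eps\ln\Big(\frac k\delta\Big)\Big(d\ln\Big(\frac1\eps\Big)+k+\ln\Big(\frac1\delta\Big)\Big)\Big)
\]
and the hidden constant depends only on $g$.
\end{theorem}

The proof uses three lemmas. Call a rule $E$ \emph{$\kappa$-bounded} if $D(E(V))\le\kappa\max_{f\in V}\err_D(f)$ for every version space $V\ni f^*$ and every distribution $D$ with $\err_D(f^*)=0$. The rule $\mathrm{Err}$ is $1$-bounded.

\begin{lemma}\label{reweight}
Let $\mathcal G\ni f^*$ be a version space, let $E$ be $\kappa$-bounded with $\kappa\ge1$, and let $\eta\le1/2$. With probability at least $1-\delta$, \textsc{Reweight} uses $O(M(\eta/\kappa,\delta))$ samples and
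\[
\frac1t\sum_{s=1}^tD_i(E(V_s))\le6\eta\qquad\text{for all }i\in[k].
\]
\end{lemma}

\begin{proof}
Draw each player's stream of training examples in advance, and put $\beta=\eta/(2\kappa)$. Fix positive integers $q_1,\dots,q_k$ with sum $Q\le2k$, and take the first $nq_i$ examples of each stream $i$. These are $N=nQ\ge nk$ independent examples whose average law is $D_q=\sum_i(q_i/Q)D_i$.

The probability that some $f\in\mathcal G$ is consistent with them and has $\err_{D_q}(f)>\beta$ is at most $2(2eN/d)^d2^{-\beta N/2}$. This is the bound of~\cite{BEHW89}, whose proof does not need identical laws. Since $\beta N\ge8$, Chebyshev's inequality shows that such an $f$ makes at least $\beta N/2$ mistakes on an independent copy of the sample with probability at least $1/2$. One then swaps each example with its copy at random and applies Sauer's lemma.

For large $C$ the bound is at most $4^{-k}\delta/3$, and there are $\binom{2k}{k}\le4^k$ vectors $q$. So with probability at least $1-\delta/3$ no such $f$ exists for any $q$. Fix streams with this property. The test examples are independent of them.

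In round $s$ we have $Q\le 2k$ and $w_i^{(s-1)}/\Phi^{(s-1)}\le q_i/k\le2q_i/Q$. Hence every $f\in V_s$ has error at most $\eta/\kappa$ on the mixture $\sum_iw_i^{(s-1)}D_i/\Phi^{(s-1)}$, and $E(V_s)$ has mass at most $\eta$ under that mixture. It follows that $\E[\Phi^{(s)}\mid\text{past}]\le(1+\eta)\Phi^{(s-1)}$. By Markov's inequality, with probability at least $1-\delta/3$,
\begin{equation}\label{phi}
\Phi^{(t)}\le(3k/\delta)e^{\eta t}\le e^{2\eta t}.
\end{equation}

For each player, $\E[1/w_i^{(s)}\mid\text{past}]=(1-\frac12D_i(E(V_s)))/w_i^{(s-1)}$. Therefore $\exp(\frac12\sum_{s'\le s}D_i(E(V_{s'})))/w_i^{(s)}$ is a supermartingale starting at $1$. With probability at least $1-\delta/3$, all $k$ final values are at most $3k/\delta\le e^{\eta t}$. Together with $w_i^{(t)}\le\Phi^{(t)}$ and~\eqref{phi}, this gives $\frac12\sum_sD_i(E(V_s))\le3\eta t$.

We now count samples. The weights never decrease, so
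\[
\sum_i\max_{s}\frac{w_i^{(s)}}{\Phi^{(s)}}
\le\sum_i\Big(\frac1k+\sum_{s=1}^t\frac{w_i^{(s)}-w_i^{(s-1)}}{\Phi^{(s)}}\Big)
=1+\sum_{s=1}^t\frac{\Phi^{(s)}-\Phi^{(s-1)}}{\Phi^{(s)}}
\le1+\ln\frac{\Phi^{(t)}}k\le1+2\eta t.
\]
Thus $|S|\le nk(2+2\eta t)=O(nk\ln(k/\delta))$. The tests use $kt$ further samples. Both terms are $O(M(\eta/\kappa,\delta))$.
\end{proof}

The next lemma is the main step. Each exposed example could have its own witness in $V$, and each witness could have tiny error. We show that closure under $g$ merges the witnesses into one classifier that errs on a constant fraction of the exposed mass. The action of WNU operations on distributions was studied, for a different purpose, by Kun and Szegedy~\cite{KS09}.

\begin{lemma}\label{exposed}
The rule $\mathrm{Exp}$ is $3p$-bounded.
\end{lemma}

\begin{proof}
Let $V\ni f^*$ be a version space and let $u$ be the uniform distribution on it. For a distribution $\mu$ on $V$, let $g(\mu)$ be the law of $g(f_1,\dots,f_p)$ for independent $f_1,\dots,f_p\sim\mu$. This is again a distribution on $V$, and it depends continuously on $\mu$. By Brouwer's fixed point theorem there is a $\mu$ with
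\[
\mu=\tfrac34\,g(\mu)+\tfrac14\,u.
\]

Consider an exposed example $(x,y)$ with $y=f^*(x)$. Choose $f_0\in V$ with $b:=y\circ f_0(x)\ne y$. The classifier $g(f_0,f^*,\dots,f^*)$ lies in $V$ and takes the value $b$ at $x$. Since $\mu$ has full support, $\beta:=\Pr_{f\sim\mu}[f(x)=b]$ is positive. Let $\pi=\Pr_{f\sim\mu}[f(x)\ne y]$.

By~\eqref{special}, $y\circ b=b$. So $g$ outputs $b$ whenever one input is $b$ and all the others are $y$. These are $p$ disjoint events, and the fixed point equation gives
\[
\beta\ge\tfrac34\,p\,\beta\,(1-\pi)^{p-1}.
\]
Dividing by $\beta$, we get $1-p\pi\le(1-\pi)^{p-1}\le4/(3p)\le2/3$. Hence $\pi\ge1/(3p)$.

If $\err_D(f^*)=0$, this applies to every exposed example in the support of $D$. Averaging over $D$,
\[
\frac{D(\mathrm{Exp}(V))}{3p}\le\E_{f\sim\mu}\,\err_D(f)\le\max_{f\in V}\err_D(f).\qedhere
\]
\end{proof}

\begin{lemma}\label{tree}
Let $\nu$ be a distribution on a version space $V$, and let $h$ be the output of a complete depth-$L$ tree of $g$-gates with independent leaves drawn from $\nu$. If $(x,y)\notin\mathrm{Exp}(V)$ and $\Pr_{f\sim\nu}[f(x)\ne y]\le1/p^2$, then $\Pr[h(x)\neq y]\le2^{-2^L}$.
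\end{lemma}

\begin{proof}
Every node computes a member of $V$. As $(x,y)$ is not exposed, a gate errs on it only if at least two of its inputs do. Let $\pi_j$ be the probability that a node at height $j$ errs. Then $\binom p2\pi_{j+1}\le(\binom p2\pi_j)^2$ and $\binom p2\pi_0\le1/2$. So $\pi_L\le\binom p2\pi_L\le2^{-2^L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thW}]
The output lies in $V\subseteq\cF$. By Lemma~\ref{exposed}, Lemma~\ref{reweight} applies to both calls of \textsc{Reweight}, and both succeed with probability at least $1-2\delta/3$. Assume that they do. Fix a player $i$ and divide the mistakes of $h$ into three kinds.

The first kind are the exposed examples. The space $V$ is contained in every version space of the first call, so $\mathrm{Exp}(V)$ is contained in each of their exposed sets. Hence $D_i(\mathrm{Exp}(V))\le6\eps/18=\eps/3$.

The second kind are the examples on which a draw from $\nu$ errs with probability above $1/p^2$. The second call gives $\E_{f\sim\nu}\,\err_{D_i}(f)\le\eps/(3p^2)$, so these have mass at most $\eps/3$.

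By Lemma~\ref{tree}, the remaining mistakes have expected mass at most $\eps\delta/(9k)$ over the choice of the leaves. Their mass exceeds $\eps/3$ with probability at most $\delta/(3k)$. A union bound over the players gives $\max_i\err_{D_i}(h)\le\eps$ with probability at least $1-\delta$.

On the same event, the two calls use $O(M(\eps/(54p),\delta/3)+M(\eps/(18p^2),\delta/3))$ samples, which is $O(M(\eps,\delta))$ for fixed $p$. Stopping when this budget is exhausted makes the bound hold always.
\end{proof}

The fixed point appears only in the analysis. Algorithm W accesses $\cF$ by asking for a member consistent with a given sample. In particular, $(x,y)$ is exposed exactly when the sample stays consistent after adding $(x,b)$, for some $b$ with $y\circ b\ne y$. The final tree has polylogarithmic size. So if $\Gamma$ is a fixed finite language with a WNU polymorphism and $\cF$ is given by its constraints, the algorithm runs in polynomial time by~\cite{Bul17,Zhu20}.

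Lemma~\ref{exposed} needs $\cF$ itself to be closed. If only $\cH$ is closed, the merged classifier may leave $\cF$, and the dimension of $\cF$ no longer controls its error. In that case we use an NU operation, for which nothing is exposed.

\begin{theorem}\label{thN}
Let $\cH$ be closed under an NU operation of arity $r$. Any $\cF\subseteq\cH$ of dimension at most $d$ can be $(\eps,\delta)$-learned by $\cH$ using $m$ samples, where
\[
m=O\Big(\frac r\eps\ln\Big(\frac k\delta\Big)\Big(d\ln\Big(\frac r\eps\Big)+k+\ln\Big(\frac1\delta\Big)\Big)\Big).
\]
\end{theorem}

The rounding step combines the Helly property of NU operations~\cite{BP75} with the projection argument of~\cite{KLMY19,BHMZ20}.

\begin{lemma}\label{round}
For every distribution $\nu$ on $\cH$ there is an $h\in\cH$ such that $\err_D(h)\le(r-1)\,\E_{f\sim\nu}\,\err_D(f)$ for all distributions $D$.
\end{lemma}

\begin{proof}
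Let $Z$ be the set of examples on which a draw from $\nu$ errs with probability less than $1/(r-1)$. We show by induction on size that every subset of $Z$ is consistent with a member of $\cH$. For at most $r-1$ examples this follows from the union bound. For a larger subset, choose $h_1,\dots,h_r\in\cH$ such that $h_j$ is correct on all of its examples except possibly the $j$th. At most one of these classifiers errs on each example, so the NU operation maps them to a classifier that is correct on the whole subset. Finally, take $h$ correct on $Z$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thN}]
Lemma~\ref{reweight} does not use closure. Run $\textsc{Reweight}(\cF,\mathrm{Err},1,\eps/(6r),\delta)$ and let $\nu$ be uniform on $f_{V_1},\dots,f_{V_t}$. With probability at least $1-\delta$, this takes $O(M(\eps/r,\delta))$ samples and $\nu$ has average error at most $\eps/r$ on every player. Return the classifier of Lemma~\ref{round}.
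\end{proof}

\section{Sample complexity lower bounds}\label{lower}

All our lower bounds hide a parity in the data of one player. Without it, the players make demands that no feasible classifier can meet together. With it, the instance is realizable, but the learner must locate that player, and examining a player takes about $d/\eps$ samples.

In a \emph{ranking} problem, $\cX$ consists of the ordered pairs of distinct items and $\cH$ consists of all linear orders. In a \emph{clustering} problem, $\cX$ is the same and $\cH$ consists of all equivalence relations.

\begin{theorem}\label{thL}
Let $d\ge2\log_2k+10$ and $\delta\le1/4$. In each case below there are classes $\cF\subseteq\cH$, with $|\cF|\le2^d$, such that $(\eps,\delta)$-learning $\cF$ by $\cH$ requires the stated number of samples.
\begin{enumerate}[label=(\alph*)]
\item If $\Gamma$ is conservative and has no WNU polymorphism: $\cF=\cH$ is a $\Gamma$-class, and $m=\Omega(dk/\eps)$ for every $\eps<1/2$.
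\item If the least arity of an NU polymorphism of $\Gamma$ is $r\in\{5,6,\dots,\infty\}$: $\cH$ is a $\Gamma$-class, and $m=\Omega(d\min\{r,k\}/(|\cY|^2\eps))$ for every $\eps<1/(2|\cY|^2)$.
\item For rankings: $m=\Omega(dk/\eps)$ for every $\eps<1/2$.
\item For clusterings: $m=\Omega(dk/\eps)$ for every $\eps<1/4$.
\end{enumerate}
The hidden constants are absolute.
\end{theorem}

The four cases share one structure. An \emph{$(\ell,n,T)$-obstruction} in $\cH$ consists of classifiers $f_{j,\sigma}\in\cH$, examples $\ex(i,z,c,\tau)$ and one more example $\ex_0$. The indices range over $i,j\in[\ell]$, $\sigma,z\in\mathbb F_2^n$, $c\in\mathbb F_2$ and $\tau\in[T]$. We require two properties.
\begin{enumerate}[label=(O\arabic*)]
\item The classifier $f_{j,\sigma}$ is correct on $\ex_0$. It is correct on $\ex(i,z,c,\tau)$ whenever $i\ne j$ or $c=\langle\sigma,z\rangle$.
\item Every $h\in\cH$ has an index $I(h)\in[\ell]$ such that, for every $z$, it errs on $\ex(I(h),z,c,\tau)$ for at least one pair $(c,\tau)$.
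\end{enumerate}

\begin{lemma}\label{hide}
Suppose that $\cH$ has an $(\ell,n,T)$-obstruction with $2\le\ell\le k$ and $n\ge5$, and let $\cF=\{f_{j,\sigma}\}$. For $\eps<1/(2T)$, any algorithm that $(\eps,1/4)$-learns $\cF$ by $\cH$ has
\[
m\ge\frac{3\ell(n-4)}{64\,T\eps}.
\]
\end{lemma}

\begin{proof}
Let $\rho=\min\{1,4T\eps\}$. In the \emph{null instance}, a draw from player $i\le\ell$ is $\ex_0$ with probability $1-\rho$. Otherwise the draw is \emph{informative} and equals $\ex(i,z,c,\tau)$ for a uniform triple $(z,c,\tau)$. The other players always return $\ex_0$. By (O2), every $h\in\cH$ has error at least $\rho/(2T)>\eps$ on player $I(h)$.

\emph{Instance $(j,\sigma)$} is the same, except that player $j$ always uses $c=\langle\sigma,z\rangle$. By (O1) it is realized by $f_{j,\sigma}$.

Run the algorithm on the null instance, forcing it to return a member of $\cH$ within $m$ draws. Let $h$ be its output and let $N_j$ be the number of informative draws from player $j$. Then $\sum_j\E N_j\le\rho m$.

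Fix $j$ and compare this run with a run on instance $(j,\sigma)$ for uniform $\sigma$. Generate all draws in advance. Only the bits $c$ of player $j$ differ in law. The first $n-4$ vectors $z$ of that player are linearly dependent with probability at most $\sum_{s=0}^{n-5}2^{s-n}<1/16$. When they are linearly independent, the corresponding bits are independent and uniform in both runs. So the runs can be coupled to coincide unless these vectors are dependent or $N_j>n-4$.

If the runs coincide and $I(h)\ne j$, the algorithm fails on instance $(j,\sigma)$, because player $I(h)$ still has its null distribution. Therefore
\[
\frac34\le\Pr[I(h)=j]+\frac{\E N_j}{n-4}+\frac1{16}.
\]
Summing over $j$ gives $11\ell/16\le1+\rho m/(n-4)$. Since $\ell\ge2$, we get $\rho m\ge3\ell(n-4)/16$. The lemma follows from $\rho\le4T\eps$.
\end{proof}

For part (a) we also need the following known fact.

\begin{lemma}[\cite{BJ01,MM08}; see also~\cite{Zhu21}]\label{algebra}
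Suppose that $\Gamma$ contains all singletons and has no WNU polymorphism. Then there are a set $B\subseteq\cY$, closed under all polymorphisms, and a surjection $\varphi:B\to\{0,1\}$ with the following property. Every polymorphism $g$ has a coordinate $j$ such that $\varphi(g(b_1,\dots,b_p))=\varphi(b_j)$ for all $b_1,\dots,b_p\in B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thL}]
Set $n=d-\lceil\log_2k\rceil$. Then $\ell2^n\le2^d$ for all $\ell\le k$, and $n-4\ge d/2$. By Lemma~\ref{hide}, it suffices to give an obstruction in each case. We omit $\tau$ when $T=1$.

\emph{(a)} Choose labels $a,b\in B$ with $\varphi(a)\ne\varphi(b)$. Since $\Gamma$ is conservative, every polymorphism preserves $\{a,b\}$, and by Lemma~\ref{algebra} it acts there as a projection. Hence every nonempty class with labels in $\{a,b\}$ is a $\Gamma$-class.

Take $\ell=k$ and $T=1$. Let $\cX$ consist of the triples $(i,z,c)$ and a point $x_0$. Put $\ex(i,z,c)=((i,z,c),a)$ and $\ex_0=(x_0,a)$. Let $f_{j,\sigma}$ equal $b$ on the points $(j,z,c)$ with $c\ne\langle\sigma,z\rangle$, and $a$ elsewhere. Then (O1) holds, and for $\cH=\cF$ property (O2) holds with $I(f_{j,\sigma})=j$.

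\emph{(b)} Take $\ell=\min\{k,\lfloor(r-1)/2\rfloor\}\ge2$ and $T=|\cY|^2$. Let $P=[\ell]\times\mathbb F_2^n$ and $\cX=\cY^P$. Let $\cH$ be the set of all polymorphisms $\cY^P\to\cY$. It is closed under polymorphisms, so it is a $\Gamma$-class. It contains the projections $f_{j,\sigma}(x)=x_{j,\sigma}$.

For $\tau=(a,b)\in\cY^2$, let $\ex(i,z,c,\tau)=(x,a)$, where
\[
x_{j,\sigma}=\begin{cases}b,&\text{if }j=i\text{ and }\langle\sigma,z\rangle\ne c,\\ a,&\text{otherwise.}\end{cases}
\]
Let $\ex_0$ be a constant vector labeled with its value. Property (O1) is immediate.

Suppose that (O2) fails for some $h$. Then for each $i$ there is a $z_i$ such that $h$ is correct on $\ex(i,z_i,c,\tau)$ for all $c$ and $\tau$. Define an operation on $2\ell$ variables $y_{i,c}$ by
\[
g(y)=h\big((y_{j,\langle\sigma,z_j\rangle})_{(j,\sigma)\in P}\big).
\]
It is a polymorphism, as it arises from $h$ by substituting variables. If $y_{i,c}=b$ and all other variables equal $a$, then the argument of $h$ is the point of $\ex(i,z_i,1-c,(a,b))$, so $g(y)=a$. Thus $g$ is an NU polymorphism of arity $2\ell<r$, a contradiction.

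\emph{(c)} Take $\ell=k$ and $T=1$. The items are $u_i$ and $v_{i,z}$, with $i$ taken modulo $k$, and one extra item. Let $\ex(i,z,0)$ assert $u_i\prec v_{i,z}$, and let $\ex(i,z,1)$ assert $v_{i,z}\prec u_{i+1}$. Let $f_{j,\sigma}$ be the order
\[
\{v_{j,z}:\langle\sigma,z\rangle=1\}\prec u_{j+1}\prec\{v_{j+1,z}\}_z\prec u_{j+2}\prec\dots\prec u_j\prec\{v_{j,z}:\langle\sigma,z\rangle=0\},
\]
with each set ordered arbitrarily and the extra item last. Let $\ex_0$ assert that $u_1$ precedes the extra item. Then (O1) holds.

Every linear order has an index $i$ with $u_{i+1}\prec u_i$. For this $i$, no $z$ satisfies $u_i\prec v_{i,z}\prec u_{i+1}$. This is (O2).

\emph{(d)} Take $\ell=k$ and $T=2$. The items are $u_0,\dots,u_k$ and $v_{i,z}$ for $i\in[k]$. Let $\ex(i,z,0,1)$ assert $u_{i-1}\sim v_{i,z}$, and let $\ex(i,z,1,1)$ assert $v_{i,z}\sim u_i$. Let $\ex_0$ and all examples with $\tau=2$ assert $u_0\not\sim u_k$.

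The clustering $f_{j,\sigma}$ has two clusters. The first consists of all $u_i$ and $v_{i,z}$ with $i<j$, together with the $v_{j,z}$ that have $\langle\sigma,z\rangle=0$. Then (O1) holds. A clustering that joins $u_0$ and $u_k$ errs on all examples with $\tau=2$. Any other clustering separates some $u_{i-1}$ from $u_i$, and then no $v_{i,z}$ is joined to both. This is (O2).
\end{proof}

\section{Discussion}

Table~\ref{tab} lists the worst-case sample complexity divided by $d/\eps$. It assumes a fixed conservative language, $d\ge k$, small $\eps$ and constant $\delta$, and it suppresses factors of $\ln(1/\eps)$. The linear upper bounds come from~\eqref{naive}.

\begin{table}[H]
\caption{Overhead of collaboration under constraints}\label{tab}
\centering
\begin{tabular}{llcc}
\toprule
Polymorphisms & Binary examples & $\cF=\cH$ & $\cF\subseteq\cH$\\
\midrule
NU & 2-CNF & $O(\ln k)$ & $O(\ln k)$\\
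WNU, but no NU & Horn clauses, linear equations & $O(\ln k)$ & $\Theta(k)$\\
No WNU & 3-CNF, not-all-equal & $\Theta(k)$ & $\Theta(k)$\\
\bottomrule
\end{tabular}
\end{table}

In the first two rows, proper learning meets the bound that~\cite{NZ18} obtain for improper learning, up to a constant depending on the language. The middle row shows the role of closure. There, collaboration works at the dimension of the whole feasible class, but it cannot in general exploit the knowledge that the target lies in a smaller subclass.

Conservativity is used only in Theorem~\ref{thL}(a). Without it, the two fibers of $\varphi$ may contain several labels, and closing the hard class under the polymorphisms can increase its dimension. For non-conservative languages we have therefore shown only that a WNU polymorphism is sufficient when $\cF=\cH$. The classification for $\cF\subseteq\cH$ holds for all languages.

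Lemma~\ref{round} also applies in the non-realizable setting. For binary labels, Algorithm NR2-AVG of~\cite{NZ18} returns a distribution on $\cF$ with average error at most $(1+\alpha)\mathrm{OPT}+\eps$ on every player, where $\mathrm{OPT}=\min_{f\in\cF}\max_i\err_{D_i}(f)$. An NU polymorphism of arity $r$ turns it into one feasible classifier with at most $r-1$ times that error. For majority this is the factor $2$ of~\cite{NZ18}. Algorithm W relies on version spaces, and we do not know whether a WNU polymorphism suffices for a proper constant-factor approximation with polylogarithmic overhead.

\end{document}
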